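\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\fk}{\mathfrak k}
\newcommand{\T}{{\rm T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Kernel-based learning of maps with generic defects\\
into spheres and flag manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

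\begin{document}
\maketitle

\begin{abstract}
Unit vector fields, polar factors and eigenvector fields are closest point
projections of smooth fields. They are discontinuous at defects, where the
closest point is not unique. We give a convex kernel method that learns such
maps from scattered values with the orders known for smooth maps. The target
is a generalized real flag manifold in its standard embedding, such as a
sphere, a connected Stiefel manifold or a Grassmannian. The unobserved field
belongs to $H^\sigma$ on a compact $m$-dimensional manifold, $\sigma>m/2+1$,
and satisfies a generic regularity condition. For exact data with small fill
distance $h$, the $L_q$-error weighted with the distance to the defects is
$O(h^{\sigma-m(1/2-1/q)_+})$, and the unknown defect set is recovered up to
Hausdorff distance $O(h^{\sigma-m/2})$. For quasi-uniform data sites both
orders are optimal, even among methods that observe the smooth field itself.
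\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A map $f:\cM\to\cN$ into an embedded manifold can be approximated by
interpolating its values in the ambient space and then passing to closest
points on $\cN$, see \cite{GHSS,HL}. Fischer and Wendland \cite{FW} recently
combined this approach with the restricted kernels of \cite{FuW}. If $\cM$ is
compact and $m$-dimensional, and if both $f$ and the kernel have Sobolev
smoothness $\sigma>m/2$, they obtain the $L_q$-error
$O(h^{\sigma-m(1/2-1/q)_+})$ from scattered data with fill distance $h$.

This theory, like those for Riemannian means \cite{GSY} and for logarithmic
coordinates \cite{SW}, requires $f$ to be continuous. Many manifold-valued
maps are not. The direction of a vector field is singular at its zeros, the
polar factor of a matrix field where the rank drops, and an eigenspace where
eigenvalues meet. Such \emph{defects} persist under perturbation, are often
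forced by topology, and are frequently the feature of interest. They occur in
the application considered in \cite{FW,HL}, the polarization of elastic waves,
where they are known as acoustic axes. Already the planar vortex $x/|x|$ does
not belong to $H^1$ locally. Global smoothness thus suggests a low order of
convergence, and one might expect that a defect can only be located to within
the spacing of the data.

We show that neither restriction is necessary. All the maps just mentioned
have the form $f=\cP\circ F$, where $\cP$ is the closest point projection and
$F$ is a smooth field which leaves every tubular neighborhood of $\cN$. We
observe $f(x_i)$, but neither $F(x_i)$ nor the defect set $Z_F$. Instead of
requiring an ambient function $G$ to equal $f(x_i)$ at $x_i$, we let $G(x_i)$
move in the normal space at $f(x_i)$ and minimize the norm of $G$. A matrix
inequality computed from the data keeps $G$ from degenerating. For exact data
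and sufficiently small $h$, our main result, Theorem \ref{thm:main}, gives
\[
\big\|\min\{1,\dist(\cdot,Z_F)\}\,(f-\cP\circ G)\big\|_{L_q}
\le Ch^{\sigma-m(1/2-1/q)_+},\qquad
d_H(Z_F,Z_G)\le Ch^{\sigma-m/2},
\]
where $d_H$ is the Hausdorff distance. We assume that $\cN$ is a generalized
real flag manifold, that $F\in H^\sigma$ with $\sigma>m/2+1$, and that $F$
satisfies a regularity condition which holds on an open and dense set of
fields. The dimension is arbitrary, so $Z_F$ may consist of points, curves or
a stratified set. For quasi-uniform sites, no method attains higher orders,
even if it is given the values $F(x_i)$. In contrast, projected interpolation
misplaces point defects by a multiple of $h$ in the worst case.

The ideas closest to ours come from three directions.
\begin{enumerate}
\item Discontinuous functions have been represented through smooth ones.
Rational kernel interpolation \cite{JAE} selects a numerator and a denominator
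of small norm that are compatible with the data. Boizot and Sacchelli \cite{BS}
fit polynomial vector fields to planar orientation data by non-convex
optimization. Henrion, Korda and Lasserre \cite{HKL} write a scalar function as
the partial minimizer of a polynomial, found by a semidefinite program with a
quadratic growth constraint. Our constraint is of the same type. They prove a
probabilistic generalization bound and leave the optimal rate open.
\item Eigenvalue surfaces with conical points can be approximated to high
order through smooth symmetric functions of the observed eigenvalues
\cite{GBWO}, and conical points can be computed if the matrix field is
available \cite{BP}. Our data contain neither the eigenvalues nor the matrices.
\item Kinks of univariate piecewise smooth functions can be located below the
grid size from point values \cite{ACDD}.
\end{enumerate}
We know of no earlier high-order estimate for a manifold-valued map near
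unknown defects, or for their position, from scattered values of the map
alone. The main new tool is a sampling inequality, in the spirit of
\cite{NWW,ALT}, for the component of a smooth field that is tangential to
$\cN$ at $f(x)$. This component is in general discontinuous, yet the
inequality has the full order.

Section \ref{sec:kernels} collects what we need on kernels and local
approximation. Section \ref{sec:projection} studies the closest point
projection on the whole ambient space and proves the sampling inequality. The
method, its error estimates and the lower bounds follow in Section
\ref{sec:learning}. Section \ref{sec:examples} makes the assumptions explicit
for the targets used in \cite{FW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Kernels and local approximation}\label{sec:kernels}

Throughout, $\cM\subseteq\R^d$ is a compact, connected, smooth submanifold of
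dimension $m$ without boundary, with intrinsic distance $d_\cM$ and balls
$B(x,r)$. We fix $\sigma>m/2+1$ and a kernel $\Psi$ that reproduces
$H^\sigma(\cM)$ with respect to an equivalent norm, and we always use this
norm. Suitable restrictions of Mat\'ern and Wendland kernels are examples
\cite[Theorem 5]{FuW}. For a Euclidean space $E$, the space $H^\sigma(\cM,E)$
is defined component-wise, and we call its elements fields. It embeds into
$C^{1,\alpha}(\cM,E)$ for some $\alpha>0$. The fill distance of
$X=\{x_1,\dots,x_N\}\subseteq\cM$ is
$h_{X,\cM}=\sup_{x}\min_i d_\cM(x,x_i)$. Sets $X$ are quasi-uniform if their
separation is bounded below by a fixed multiple of $h_{X,\cM}$.

We cover $\cM$ by finitely many charts $(O_j,\psi_j)$, each of which extends
to a chart on a neighborhood of $\overline{O_j}$. There is an $r_0>0$ such
that every ball $B(x,2r_0)$ lies in some $O_j$. Composing this chart with an
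affine map, we obtain coordinates in $T_x\cM$ which send $x$ to $0$ and have
the identity as differential at $x$. We write $x+\xi$ for the point with
coordinate $\xi$. The local size of a field $U$ is measured by
\[
e_U(x,r):=r^{\sigma-m/2}\Big(\sum_j
|U\circ\psi_j^{-1}|^2_{H^\sigma(\psi_j(O_j\cap B(x,r)))}\Big)^{1/2},
\]
where $|\cdot|_{H^\sigma}$ is the Sobolev or Sobolev--Slobodeckij seminorm.

\begin{lemma}\label{lem:local}
If $r_0$ is small enough, then for $U\in H^\sigma(\cM,E)$, $x\in\cM$ and
$r\le r_0$ there is a polynomial $\widetilde U$ in $\xi$ of degree less than
$\sigma$ with
\[
|U-\widetilde U|+r|DU-D\widetilde U|\le Ce_U(x,2r)\qquad\text{for }|\xi|\le r.
\]
Moreover, $\|e_U(\cdot,r)\|_{L_q}\le Cr^{\sigma-m(1/2-1/q)_+}\|U\|_{H^\sigma}$
for $1\le q\le\infty$.
\end{lemma}
\begin{proof}
The first bound follows by scaling from the Bramble--Hilbert lemma \cite{DS}
and the embedding of $H^\sigma$ into $C^1$ on the unit ball. The second is
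clear for $q=\infty$. For $q=2$ it follows from Fubini's theorem, because the
centers of the balls $B(x,r)$ containing a given point have measure at most
$Cr^m$. H\"older's inequality gives the remaining cases.
\end{proof}

Classical sampling inequalities rely on the equivalence of norms for
polynomials. We need a substitute for certain nonlinear families. We call a
family of functions \emph{tame} if all their graphs arise, by fixing finitely
many real parameters, from one first-order formula built from polynomial
equations and inequalities and analytic functions restricted to compact boxes.
Sets described by such formulas are called definable in the o-minimal
structure $\R_{\rm an}$. We use two facts from \cite[Section 4]{vdDM}. First,
the sets in a definable family have a bounded number of connected components.
Second, for any $j$, the domain of a definable function splits into finitely
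many $C^j$-submanifolds on each of which the function is $C^j$.

The passage from bounded valency to the following inequality is the one used
by Roytwarf and Yomdin \cite{RY} for algebraic functions.

\begin{lemma}\label{lem:tame}
For every tame family of vector-valued holomorphic functions $\varphi$ on the
complex disc $|t|<8$ there is a constant $C$ such that
\[
|\varphi'(0)|+\max_{|t|\le4}|\varphi(t)|\le C\max_{t\in I}|\varphi(t)|
\qquad\text{for } I=[0,1]\text{ and for } I=[1,2].
\]
\end{lemma}
\begin{proof}
It suffices to treat scalar, non-constant $\varphi$. The fibers of $\varphi$
are discrete, so by tameness each has at most $p$ points, with $p$ independent
of $\varphi$. Cartwright's theorem \cite[Theorem 2.3]{Hayman} states that a
function $\sum a_jz^j$ on the unit disc which takes no value more than $p$
times is bounded by $C_p(1-|z|)^{-2p}\max_{j\le p}|a_j|$. If we normalize
$\max_{|t|\le4}|\varphi|=1$, Cauchy's estimates thus give $|\varphi|\le C$ for
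$|t|\le6$. By Montel's theorem and the identity theorem, $\max_I|\varphi|$ is
then bounded away from zero.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Maps defined by the closest point projection}\label{sec:projection}

We first describe the target manifolds and their closest point projections.
After that we introduce the regularity condition on the field $F$ and prove
the sampling inequality.

\subsection{Flag manifolds and closest points}

We equip real $k\times k$ matrices with the Frobenius inner product, write
$[u,v]=\ad_uv=uv-vu$, and denote the symmetric matrices by $\sym(k)$.

\begin{definition}\label{def:flag}
Let $E\subseteq\sym(k)$ be a linear space with $[[u,v],w]\in E$ for all
$u,v,w\in E$, and let $\fk$ be the span of all $[u,v]$ with $u,v\in E$. A flag
manifold $\cN\subseteq E$ is the orbit of a matrix $y_0\in E$, $|y_0|=1$, under
conjugation by the group generated by $\exp(\fk)$, provided that this orbit is
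not a single point.
\end{definition}

These are the generalized real flag manifolds, or $R$-spaces, in their
standard embeddings. They are compact, connected, analytic submanifolds of the
unit sphere of $E$, see \cite{DKV}. Examples are listed in Section
\ref{sec:examples}. From now on, $\cN$ is a flag manifold.

The tangent space at $y\in\cN$ is $T_y=[\fk,y]$, and $\Pi_y$ denotes the
orthogonal projection onto it. Since
$\langle[A,y],u\rangle=\langle A,[u,y]\rangle$ for $A\in\fk$, the normal space
consists of all $u\in E$ that commute with $y$, and $|[u,y]|$ is comparable to
$|\Pi_yu|$. The operator $\ad_y$ is self-adjoint on $\fk\oplus E$ and hence
invertible on its range $[y,E]\oplus T_y$. For $\zeta\in T_y$ let
$\hat\zeta\in[y,E]$ be the solution of $[\hat\zeta,y]=\zeta$, and set
\[
R_\zeta u:=e^{\hat\zeta}ue^{-\hat\zeta},\qquad
S_y(u)\zeta:=[\hat\zeta,u-\Pi_yu],\qquad u\in E.
\]
Then $R_\zeta$ is an isometry of $E$ preserving $\cN$, and
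$\zeta\mapsto R_\zeta y=y+\zeta+O(|\zeta|^2)$ parametrizes $\cN$ near $y$. For
normal $u$, the self-adjoint operators $\ad_u$ and $\ad_y$ commute, so that
$S_y(u)=\ad_u\ad_y^{-1}$ is a self-adjoint operator on $T_y$. It is the Hessian
of $-\langle u,\cdot\rangle$ on $\cN$, because
\[
\frac{d^2}{dt^2}\Big|_{t=0}\langle u,R_{t\zeta}y\rangle
=\langle u,[\hat\zeta,\zeta]\rangle=-\langle S_y(u)\zeta,\zeta\rangle .
\]
Note that $S_y(u)$ is linear in $u$, that it vanishes for $u\in T_y$, and that
$S_y(y)=I$. All these objects are equivariant under the group, so constants
will not depend on $y$.

Let $\cP(u)$ be the set of closest points to $u\in E$ on $\cN$. These are the
maximizers of $\langle u,\cdot\rangle$. We identify $\cP(u)$ with its element
if there is only one. The medial axis $\Sigma$ is the set of all other $u$.

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(i)] We have $y\in\cP(u)$ if and only if $\Pi_yu=0$ and
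$S_y(u)\succeq0$.
\item[(ii)] The smallest eigenvalue $\gamma(u)$ of $S_y(u)$ does not depend on
$y\in\cP(u)$, and it vanishes if and only if $u\in\Sigma$.
\item[(iii)] If $y\in\cP(u)$ and $y'\in\cP(u')$, then
$\gamma(u)|y-y'|\le2|u-u'|$.
\item[(iv)] There is a $c>0$ with $c\gamma(u)\le\dist(u,\Sigma)\le\gamma(u)$
for all $u\in E$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditions in (i) are clearly necessary. Their sufficiency is classical,
and we recall the argument. Choose a maximal commutative subspace
$\mathfrak a\subseteq E$ containing $u$ and $y$. The eigenvalues of $S_y(u)$
are the quotients $\alpha(u)/\alpha(y)$, where $\alpha$ runs through the
restricted roots with $\alpha(y)\ne0$. If they are non-negative, a closed Weyl
chamber containing $u+y$ contains both $u$ and $y$. Hence $y$ maximizes
$\langle u,\cdot\rangle$ on its Weyl group orbit. By Kostant's theorem
\cite{Kostant}, the convex hull of this orbit is the orthogonal projection of
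$\cN$ onto $\mathfrak a$, and so $y\in\cP(u)$.

Now let $y\in\cP(u)$ and let $\gamma$ be the smallest eigenvalue of $S_y(u)$.
By (i) we have $y\in\cP(u-\gamma y)$, that is,
\begin{equation}\label{eq:growth}
\langle u,y-y'\rangle\ge\frac\gamma2|y-y'|^2,\qquad y'\in\cN.
\end{equation}
Thus $u\notin\Sigma$ if $\gamma>0$. If $\gamma=0$ and $\eta$ is a unit vector
in the kernel of $S_y(u)$, then $R_{t\eta}u=u$, and therefore
\begin{equation}\label{eq:fiber}
R_{t\eta}y\in\cP(u),\qquad t\in\R.
\end{equation}
This proves (ii). Adding $\langle u',y'-y\rangle\ge0$ to \eqref{eq:growth}
gives (iii). The upper bound in (iv) holds because $u-\gamma y\in\Sigma$. The
curve \eqref{eq:fiber} has unit speed and bounded acceleration, so the
diameter of $\cP(u')$ is bounded away from zero for $u'\in\Sigma$. The lower
bound now follows from (iii).
\end{proof}

We call $\gamma(u)$ the gap of $u$. It also controls the radius of analyticity
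of $\cP$.

\begin{lemma}\label{lem:holo}
There are $c_0,C>0$ such that, for every $u\notin\Sigma$, the projection $\cP$
extends holomorphically to the complex ball of radius $c_0\gamma(u)$ about $u$
and is bounded by $C$ there. These extensions form a tame family.
\end{lemma}
\begin{proof}
Let $y=\cP(u)$, $S=S_y(u)$ and $\gamma=\gamma(u)$. For $\omega$ and $v$ in the
complexifications of $T_y$ and $E$, put $\zeta=\gamma S^{-1}\omega$. Then
$|\zeta|\le|\omega|$ and $[\hat\zeta,u]=\gamma\omega$, so that
\[
\Phi(\omega,v):=\frac{R_{-\zeta}(u+\gamma v)-u}{\gamma}
=R_{-\zeta}v-\sum_{j\ge0}\frac{(-\ad_{\hat\zeta})^j\omega}{(j+1)!}
=v-\omega+O(|\omega|^2+|\omega||v|)
\]
on the unit ball, uniformly in $u$. The implicit function theorem yields
$c_0,c_1>0$, independent of $u$, such that for $|v|<c_0$ the equation
$\Pi_y\Phi(\omega,v)=0$ has a unique solution with $|\omega|\le c_1$. It is
holomorphic in $v$, real for real $v$, and satisfies $|\omega|\le C|v|$. For
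real $v$, the matrix $u'=R_{-\zeta}(u+\gamma v)$ is normal at $y$, and
$|u'-u|\le C\gamma|v|$. After decreasing $c_0$ we have $S_y(u')\succ0$, and
hence $\cP(u+\gamma v)=R_\zeta y$. The right-hand side is the required
extension. Its description involves only algebraic operations, the compact
analytic manifold $\cN$ and exponentials of bounded matrices, which proves
tameness.
\end{proof}

\subsection{Regular fields}

For $F\in C^1(\cM,E)$ we define the graph and the defect set of $\cP\circ F$ by
\[
\Gamma_F:=\{(x,y)\in\cM\times\cN:y\in\cP(F(x))\},\qquad Z_F:=F^{-1}(\Sigma).
\]
We set $\gamma_F:=\gamma\circ F$ and $\delta_F:=\min\{1,\dist(\cdot,Z_F)\}$,
with $\delta_F=1$ if $Z_F$ is empty. For all $(x,y)\in\cM\times\cN$ let
\[
\kappa_F(x,y):=\min_{\eta\in T_y,\ |\eta|=1}
\big(|DF(x)^\T\eta|+|S_y(F(x))\eta|\big).
\]
The functions $\kappa_F$ are uniformly equicontinuous if $F$ ranges over a
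bounded subset of $H^\sigma(\cM,E)$.

\begin{definition}\label{def:regular}
Let $0<\nu\le1$. The field $F$ is $\nu$-regular if the following holds for all
$(x,y)\in\Gamma_F$, where $L=DF(x)$ and $S=S_y(F(x))$.
\begin{enumerate}
\item[(R1)] We have $\kappa_F(x,y)\ge\nu$.
\item[(R2)] There is a $\tau=(\xi,\zeta)\in T_x\cM\times T_y$ with
$|\tau|\le1$, $\Pi_yL\xi=S\zeta$ and $S_y(L\xi)+\nu^{-1}S\succeq\nu I$.
\end{enumerate}
It is regular if it is $\nu$-regular for some $\nu$. The set of all
$\nu$-regular fields with $\|F\|_{H^\sigma}\le b$ is denoted by $\cF(\nu,b)$.
\end{definition}

This is a quantitative form of Robinson's constraint qualification
\cite{Robinson} for the conditions in Lemma \ref{lem:gap}(i). A field with
values in $\cN$ is $1$-regular, since then $S=I$ and we can take $\tau=0$. For
a simple sufficient condition in the presence of defects, let
\[
V(u):=\spn\{y-y':y,y'\in\cP(u)\}.
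\]
We call $F$ \emph{transversal} if, for every $x\in Z_F$, the orthogonal
projection onto $V(F(x))$ maps the range of $DF(x)$ onto $V(F(x))$.

\begin{proposition}\label{prop:generic}
Every transversal field has a $C^1$-neighborhood in which all fields are
$\nu$-regular with one $\nu>0$. If $F\in C^\infty(\cM,E)$, then $F+a$ is
transversal for almost every $a\in E$. In particular, the regular fields
contain an open and dense subset of $H^\sigma(\cM,E)$.
\end{proposition}
\begin{proof}
Let $F$ be transversal, $(x,y)\in\Gamma_F$, $u=F(x)$ and $\eta\in\ker S$.
Differentiating \eqref{eq:fiber} shows that $\eta$ and $[\hat\eta,\eta]$ lie in
$V(u)$ and commute with $u$. Hence $L^\T\eta\neq0$ unless $\eta=0$, so that
$\kappa_F(x,y)>0$. Next, choose $\xi$ with $L\xi-y\perp V(u)$. Then $L\xi$ is
orthogonal to $\ker S$, and thus $\Pi_yL\xi=S\zeta=[\hat\zeta,u]$ for some
$\zeta$. This matrix is orthogonal to all elements of $E$ that commute with
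$u$. For $\eta\in\ker S$ we conclude that
\[
\langle S_y(L\xi)\eta,\eta\rangle
=-\langle L\xi-\Pi_yL\xi,[\hat\eta,\eta]\rangle
=-\langle y,[\hat\eta,\eta]\rangle=|\eta|^2.
\]
Therefore $S_y(L\xi)+\mu S\succ0$ for large $\mu$. Scaling $(\xi,\zeta)$ and
$\mu$ by a common factor, we may assume $|(\xi,\zeta)|<1$.

Suppose now that $F_j\to F$ in $C^1$ and that (R1) or (R2) fails for $F_j$
with $\nu=1/j$ at $(x_j,y_j)\in\Gamma_{F_j}$. A subsequence of these points
converges to some $(x,y)\in\Gamma_F$. As $\kappa_F(x,y)>0$, condition (R1)
holds for large $j$. For the same reason the linear map
$(\xi,\zeta)\mapsto\Pi_yL\xi-S\zeta$ is onto, so the vector found above is a
limit of vectors in the kernels of the corresponding maps for $F_j$. The
strict matrix inequality persists with a uniform margin, and (R2) holds for
large $j$ as well. This contradiction proves the first statement.

For the second, split $E$ into finitely many $C^{m+1}$-submanifolds on which
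the definable function $\phi(u)=\max_{y\in\cN}\langle u,y\rangle$ is
differentiable. For $y\in\cP(u)$, the function $\phi-\langle\cdot,y\rangle$ has
a minimum at $u$. So the derivative of $\phi$ in a direction $v$ tangent to the
submanifold through $u$ equals $\langle v,y\rangle$ for every $y\in\cP(u)$,
and hence $v\perp V(u)$. Consequently, a field that meets all these
submanifolds transversally is transversal in our sense. By the parametric
transversality theorem, this is the case for almost every $F+a$.
\end{proof}

From now on we fix $\nu$ and $b$ and let $F\in\cF(\nu,b)$. Unless stated
otherwise, the positive constants $c$ and $C$ depend only on $\cM$, $\cN$,
$\Psi$, $\nu$ and $b$, and all $o(\cdot)$ terms are uniform in the same sense.

Near a base point $p=(x,y)\in\cM\times\cN$ we use the coordinates
$w=(\xi,\zeta)\mapsto p+w:=(x+\xi,R_\zeta y)$. For a field $U$ we set
\[
\Theta_U(w):=R_{-\zeta}U(x+\xi),\qquad s_U(w):=\Pi_y\Theta_U(w).
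\]
If $(x',y')=p+w$, then by equivariance $|\Pi_{y'}U(x')|=|s_U(w)|$, and
$S_{y'}(U(x'))$ has the same eigenvalues as $S_y(\Theta_U(w))$. Moreover,
\begin{equation}\label{eq:DTheta}
D\Theta_U(0)w=DU(x)\xi-S_y(U(x))\zeta-[\hat\zeta,\Pi_yU(x)].
\end{equation}
In particular, $Ds_U(0)$ has a right inverse of bounded norm if
$\kappa_U(x,y)\ge c$ and $|\Pi_yU(x)|$ is sufficiently small. We can then
correct approximate zeros of $s_U$ by the following standard device.

\begin{lemma}\label{lem:correct}
Let the linear map $J$ have a right inverse $J^+$ with $\|J^+\|\le a$. Let $s$
be $C^1$ (or holomorphic) on the real (or complex) ball $|w|<r$ with
$\|Ds-J\|\le1/(2a)$. If $|w|+2a|s(w)|<r$, there is a unique $z$ with
$|z|\le2|s(w)|$ such that $w^*:=w+J^+z$ is a zero of $s$. The point $w^*$
depends continuously (or holomorphically) on $w$.
\end{lemma}
\begin{proof}
The map $z\mapsto z-s(w+J^+z)$ has Lipschitz constant $1/2$ and maps the ball
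$|z|\le2|s(w)|$ into itself. Its iterates, started at $0$, converge locally
uniformly in $w$.
\end{proof}

Regularity allows us to move along $\Gamma_F$ so that the gap grows at a
linear rate.

\begin{lemma}\label{lem:curve}
There is a $t_0>0$ with the following property. For $p=(x,y)\in\Gamma_F$ and
$\tau$ from (R2) there is a continuous curve $w(t)=t\tau+o(t)$, $|t|\le t_0$,
of zeros of $s_F$ such that $p(t)=(x(t),y(t)):=p+w(t)$ satisfies
\[
p(t)\in\Gamma_F,\qquad \gamma_F(x(t))\ge\tfrac12(\gamma_F(x)+\nu t),
\qquad 0\le t\le t_0.
\]
Moreover, $c\delta_F\le\gamma_F\le C\delta_F$ on $\cM$.
\end{lemma}
\begin{proof}
By \eqref{eq:DTheta} and (R2) we have $Ds_F(0)\tau=0$, and so
$s_F(t\tau)=o(t)$. By (R1), Lemma \ref{lem:correct} applies with $J=Ds_F(0)$ on
a ball of fixed radius, and we set $w(t)=(t\tau)^*$. Since $S_y$ vanishes on
$T_y$,
\begin{equation}\label{eq:Sexp}
S(t):=S_y(\Theta_F(w(t)))=S+tS_y(L\xi)+o(t).
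\end{equation}
For $0\le t\le t_0$ with $t_0$ small, (R2) gives
$S(t)\succeq\frac12(S+\nu tI)$ and $S(-t)\preceq2S-\frac12\nu tI$. The first
inequality and Lemma \ref{lem:gap}(i) prove the claims on $p(t)$. If
$\gamma_F(x)\le\nu t_0/4$, the second shows that the smallest eigenvalue of
$S(-t)$ vanishes for some $t\le4\gamma_F(x)/\nu$, and then $x(-t)\in Z_F$.
Hence $\delta_F\le C\gamma_F$. The reverse bound follows from Lemma
\ref{lem:gap}(iv), because $F$ is bounded and Lipschitz continuous.
\end{proof}

In particular, every element of $\cP(F(x))$ is a limit of values of
$\cP\circ F$ taken outside $Z_F$. Thus $Z_F$ is exactly the set of
discontinuities of this map.

\subsection{A sampling inequality across defects}

If a field $G$ is normal to $\cN$ at $f(x_i)$ for all sites $x_i$, the next
theorem shows that it is almost normal at $f(x)$ for all $x$. This includes
points that are much closer to a defect than any site.

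\begin{theorem}[Sampling Inequality]\label{thm:sampling}
There are $h_0,\rho_0,C>0$ with the following property. Let $h\le h_0$,
$F\in\cF(\nu,b)$, and let $(x_i,y_i)\in\Gamma_F$, $1\le i\le N$, be such that
the $x_i$ have fill distance at most $2h$. Then
\[
|\Pi_yG(x)|\le C\Big(e_G(x,\rho_0h)+\|G\|_{H^\sigma}\,e_F(x,\rho_0h)
+\max_i|\Pi_{y_i}G(x_i)|\Big)
\]
for all $G\in H^\sigma(\cM,E)$ and all $(x,y)\in\Gamma_F$.
\end{theorem}
\begin{proof}
We may assume $\|G\|_{H^\sigma}=1$. Let $r=\rho h$, where the large constant
$\rho$ is fixed at the end. The threshold $h_0$ and the $o(\cdot)$ terms will
depend on $\rho$, but $c$ and $C$ will not. We use coordinates with base point
$p=(x,y)$. Let $\widetilde F$ and $\widetilde G$ be the polynomials from Lemma
\ref{lem:local} for the radius $20r$, and put
\[
e:=e_F(x,40r)+e_G(x,40r)\le Cr^{\sigma-m/2}=o(h).
\]
On the real ball of radius $20r$ we have $D\widetilde F=DF(x)+o(1)$. By the
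equivalence of norms for polynomials of bounded degree, this also holds on the
complex ball. Hence $\Theta_{\widetilde F}$ is holomorphic for $|w|<20r$, with
$D\Theta_{\widetilde F}=D\Theta_F(0)+o(1)$ and
$|\Theta_{\widetilde F}(0)-F(x)|\le Ce$. Where $\widetilde F\notin\Sigma$, we
define
\[
\chi:=[\widetilde G,\cP\circ\widetilde F].
\]

\emph{Step 1: Leaving the defects.} Let $\tau=(\xi,\zeta)$ be as in (R2). For
complex $|t|<8r$ we have $|s_{\widetilde F}(t\tau)|\le Ce+o(1)|t|$. Lemma
\ref{lem:correct}, applied to $s_{\widetilde F}$ and $J=Ds_F(0)$, gives a
holomorphic curve $\widetilde w(t)=(t\tau)^*=t\tau+o(r)$ of zeros of
$s_{\widetilde F}$. It is real for real $t$, and $|\widetilde w(0)|\le Ce$.
Write $p+\widetilde w(t)=(\widetilde x(t),\widetilde y(t))$. As in
\eqref{eq:Sexp},
\[
S_y(\Theta_{\widetilde F}(\widetilde w(t)))=S+tS_y(L\xi)+o(r)
\succeq\tfrac12\nu rI,\qquad r\le t\le2r.
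\]
For these $t$, the matrix $\widetilde F(\widetilde x(t))$ therefore has the
closest point $\widetilde y(t)$ and a gap of at least $\nu r/2$.

The functions $t\mapsto[\widetilde G(\widetilde x(rt)),\widetilde y(rt)]$ are
holomorphic for $|t|<8$. They form a tame family with the parameters $y$,
$\tau$, $J^+$, $r$ and the coefficients of $\widetilde F$ and $\widetilde G$,
since Lemma \ref{lem:correct} characterizes $\widetilde w$ by a first-order
formula. Lemma \ref{lem:tame} with $I=[1,2]$ thus yields a point
$z=\widetilde x(t)$, $r\le t\le2r$, with
\begin{equation}\label{eq:step1}
|\Pi_yG(x)|\le C|[\widetilde G(\widetilde x(0)),\widetilde y(0)]|+Ce
\le C|\chi(z)|+Ce.
\end{equation}

\emph{Step 2: A Bernstein inequality.} Let $B_s$ be the closed real coordinate
ball of radius $s$ about $z$. We have $\gamma(\widetilde F(z))\ge\nu r/2$ and
$|D\widetilde F|\le C$. By Lemmas \ref{lem:gap}(iv) and \ref{lem:holo}, there
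is a radius $r_1=cr\le r/10$ such that $\gamma\circ\widetilde F\ge cr$ on
$B_{10r_1}$ and $\chi$ extends holomorphically to the corresponding complex
ball. The functions $t\mapsto\chi(z'+tr_1v)$, with $z'\in B_{2r_1}$ and real
unit vectors $v$, again form a tame family. Let $\mu=\max_{B_{r_1}}|\chi|$.
Lemma \ref{lem:tame} with $I=[0,1]$ and $z'=z$ gives $|\chi|\le C\mu$ on
$B_{4r_1}$. Applying it once more with general $z'$, we find
\begin{equation}\label{eq:step2}
|D\chi|\le C\mu/r_1\qquad\text{on }B_{2r_1}.
\end{equation}

\emph{Step 3: Using the data.} Choose $z'\in B_{r_1}$ with $|\chi(z')|=\mu$ and
a site $x_i$ with $d_\cM(z',x_i)\le2h$. For large $\rho$ we have
$x_i\in B_{3r_1/2}$, and then $\gamma_F(x_i)\ge cr$ by Lemma
\ref{lem:gap}(iv). We apply Lemma \ref{lem:correct} to $s_{\widetilde F}$ and
$w=0$, now with the base point $(x_i,y_i)$. This is possible by (R1) and gives
a point $(x',y')$ within distance $Ce$ of $(x_i,y_i)$ such that
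\[
\Pi_{y'}\widetilde F(x')=0,\qquad
S_{y'}(\widetilde F(x'))\succeq(\gamma_F(x_i)-Ce)I\succ0.
\]
Hence $y'=\cP(\widetilde F(x'))$ and $|\chi(x')|\le C|\Pi_{y_i}G(x_i)|+Ce$. As
$x'\in B_{2r_1}$ lies within distance $Ch$ of $z'$, \eqref{eq:step2} implies
\[
\mu\le C|\Pi_{y_i}G(x_i)|+Ce+C\mu/\rho .
\]
We fix $\rho$ such that the last term is at most $\mu/2$. Together with
\eqref{eq:step1}, this proves the theorem with $\rho_0=40\rho$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning of maps with defects}\label{sec:learning}

In this section, $X=\{x_1,\dots,x_N\}\subseteq\cM$ consists of distinct points
and $h=h_{X,\cM}$. We say that $y_1,\dots,y_N\in\cN$ are data for $F$ with
noise level $\vartheta\ge0$ if there are points $(x_i^0,y_i^0)\in\Gamma_F$ with
\[
d_\cM(x_i,x_i^0)+|y_i-y_i^0|\le\vartheta,\qquad1\le i\le N.
\]
Exact data, $\vartheta=0$, are arbitrary elements $y_i\in\cP(F(x_i))$.

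\subsection{Norm minimization over the normal spaces}

The conditions $\Pi_{y_i}G(x_i)=0$ are also satisfied by $G=0$, so we need a
lower bound for $S_{y_i}(G(x_i))$. Formally differentiating
$\Pi_{f(x)}F(x)=0$ gives $\Pi_fDF=S_f(F)Df$. In view of (R1), this suggests
that the unobserved operator $S_f(F)$ is comparable to $(I+Df\,Df^\T)^{-1/2}$,
which can be estimated from the data.

For each $i$, let $\cJ_i$ be the index set of a maximal $h$-separated subset
of $\{x_j:d_\cM(x_i,x_j)\le4h\}$. We define the operator $W_i$ on $T_{y_i}$ by
\[
d_{ij}:=\frac1h\Pi_{y_i}(y_j-y_i),\qquad
W_i:=\Big(I+\sum_{j\in\cJ_i}d_{ij}\otimes d_{ij}\Big)^{-1/2}.
\]
We call $i$ \emph{resolved} if $|y_j-y_i|\le h^{2/3}$ for all $j\in\cJ_i$.
Since $\cJ_i$ has a bounded number of elements,
\begin{equation}\label{eq:W}
ch^{1/3}I\preceq W_i\preceq I\qquad\text{for resolved }i.
\end{equation}

\begin{definition}\label{def:method}
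The reconstructed field $G$ is the first component of the pair
$(G,t)\in H^\sigma(\cM,E)\times\R$ that minimizes $\|G\|_{H^\sigma}^2+t^2$
subject to
\[
|\Pi_{y_i}G(x_i)|\le t\vartheta\quad\text{for all }i,\qquad
S_{y_i}(G(x_i))\succeq W_i\quad\text{for all resolved }i.
\]
\end{definition}

The feasible set is closed and convex. Because $S_y(y)=I$, it contains the
ambient interpolant of \cite{FW}, together with $t=0$. So there is a unique
solution. The constraints only involve values on $X$, and hence
$G=\sum_j\Psi(\cdot,x_j)\alpha_j$ with coefficients $\alpha_j\in E$ that solve
a finite semidefinite program. The method uses neither $\nu$ nor $b$ nor any
information on $Z_F$.

The role of $W_i$ is explained by the following discrete version of the formal
calculation above.

\begin{lemma}\label{lem:discrete}
Let $\vartheta\le h^{4/3}$, and let $U$ be a field with $\|U\|_{H^\sigma}\le C$
and $|\Pi_{y_j}U(x_j)|\le C\vartheta$ for all $j$. Let $i$ be resolved,
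$L=DU(x_i)$ and $S=S_{y_i}(U(x_i))$. Then, for unit vectors $\eta\in T_{y_i}$
and $h\to0$,
\[
c|W_i^{-1}S\eta|-o(1)\le|L^\T\eta|+|S\eta|\le C|W_i^{-1}S\eta|+o(1).
\]
\end{lemma}
\begin{proof}
For $j\in\cJ_i$ write $(x_j,y_j)=(x_i,y_i)+(h\xi_j,\zeta_j)$. Then
$|\xi_j|\le5$, $|\zeta_j|\le Ch^{2/3}$ and $\zeta_j=hd_{ij}+O(h^{4/3})$. Both
$s_U(0)$ and $s_U(h\xi_j,\zeta_j)$ are $O(h^{4/3})$. We insert the expansions
$U(x_j)=U(x_i)+hL\xi_j+o(h)$ and
$R_{-\zeta_j}=I-\ad_{\hat\zeta_j}+O(h^{4/3})$ and obtain
$h\Pi_{y_i}L\xi_j-S\zeta_j=o(h)$. Thus
\[
\langle L^\T\eta,\xi_j\rangle=\langle S\eta,d_{ij}\rangle+o(1),
\qquad j\in\cJ_i.
\]
For any unit vector $\xi$, the point $\exp_{x_i}(3h\xi)$ is within distance
$2h$ of some $x_j$ with $j\in\cJ_i$, so that
$\langle\xi,\xi_j\rangle\ge1/2$ for small $h$. Hence
$\sum_j\langle L^\T\eta,\xi_j\rangle^2$ is comparable to $|L^\T\eta|^2$. It
remains to note that
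$|W_i^{-1}S\eta|^2=|S\eta|^2+\sum_j\langle S\eta,d_{ij}\rangle^2$.
\end{proof}

The matrix inequality is imposed at resolved sites only. Nevertheless, it
prevents $G$ from degenerating anywhere on $\Gamma_F$.

\begin{proposition}\label{prop:stable}
Let the $y_i$ be data for $F\in\cF(\nu,b)$ with noise level
$\vartheta\le h^{4/3}$, and let $h$ be sufficiently small. Then the following
statements hold.
\begin{enumerate}
\item[(i)] We have $\|G\|_{H^\sigma}\le C$ and
$|\Pi_{y_i}G(x_i)|\le C\vartheta$ for all $i$.
\item[(ii)] We have $\kappa_G\ge c$ on $\Gamma_F$.
\item[(iii)] Every $(x,y)\in\Gamma_F$ with $\gamma_F(x)\ge\nu h^{1/4}/2$ is
joined to a point $(x',y')$ with $S_{y'}(G(x'))\succ0$ by a path in $\Gamma_F$
on which $\gamma_F\ge ch^{1/4}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $i$ be resolved. For $U\in\{F,G\}$, the operator
$A_U=W_i^{-1}S_{y_i}(U(x_i))$ is similar to the self-adjoint operator
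$W_i^{-1/2}S_{y_i}(U(x_i))W_i^{-1/2}$.

As the data lie within distance $\vartheta$ of $\Gamma_F$, we have
$|\Pi_{y_j}F(x_j)|\le C\vartheta$ for all $j$, as well as
$\kappa_F(x_i,y_i)\ge\nu/2$ and $S_{y_i}(F(x_i))\succeq-C\vartheta I$. By Lemma
\ref{lem:discrete}, all singular values of $A_F$ are at least $c$, and so are
the moduli of its eigenvalues. By \eqref{eq:W}, these eigenvalues are at least
$-Ch$. Hence they are at least $c$, which means
$S_{y_i}(F(x_i))\succeq cW_i$. So $F/c$ is feasible with a bounded $t$, and (i)
follows.

Now Lemma \ref{lem:discrete} applies to $G$ and gives $\|A_G\|\le C$. The
constraint shows $\det A_G\ge1$. Thus the smallest singular value of $A_G$ is
at least $c$, and Lemma \ref{lem:discrete} yields $\kappa_G(x_i,y_i)\ge c$.

Let $(x,y)$ be as in (iii). By Lemma \ref{lem:gap}, on $B(x,7h)$ we have
$\gamma_F\ge ch^{1/4}$, and $\cP\circ F$ is continuous there with
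$|\cP\circ F-y|\le Ch^{3/4}$. Choose $i$ with $d_\cM(x,x_i)\le h$. Then
$|y_j-y_i|\le Ch^{3/4}$ for $j\in\cJ_i$, so $i$ is resolved. By \eqref{eq:W},
\[
S_{y_i^0}(G(x_i^0))\succeq(ch^{1/3}-C\vartheta)I\succ0.
\]
The graph of $\cP\circ F$ above a shortest path from $x$ to $x_i^0$ proves
(iii). Finally, for any $p\in\Gamma_F$ this argument applies to the point
$p(h^{1/4})$ from Lemma \ref{lem:curve}. Hence $p$ lies within distance
$Ch^{1/4}$ of a point $(x_i,y_i)$ with resolved $i$, and (ii) follows by
equicontinuity.
\end{proof}

\subsection{Error estimates}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\cN$ be a flag manifold, $\sigma>m/2+1$, $0<\nu\le1$ and $b>0$. There are
$h_0,C>0$ such that the following holds for all $X\subseteq\cM$ with
$h=h_{X,\cM}\le h_0$, all $F\in\cF(\nu,b)$ and all data for $F$ with noise
level $\vartheta\le h^{4/3}$. Let $G$ be the field from Definition
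\ref{def:method}, and let $f$ and $g$ be measurable maps with
$f(x)\in\cP(F(x))$ and $g(x)\in\cP(G(x))$ for all $x$.
\begin{enumerate}
\item For $1\le q\le\infty$,
\[
\|\delta_F\,(f-g)\|_{L_q(\cM,E)}
\le C\big(h^{\sigma-m(1/2-1/q)_+}+\vartheta\big).
\]
\item The set $Z_G$ is empty if and only if $Z_F$ is. Otherwise,
\[
d_H(Z_F,Z_G)\le C\big(h^{\sigma-m/2}+\vartheta\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
With $\rho_1=\rho_0+4$ we set
\[
\eps(x):=e_F(x,\rho_1h)+e_G(x,\rho_1h)+\vartheta,\qquad
\bar\eps:=h^{\sigma-m/2}+\vartheta .
\]
By Proposition \ref{prop:stable}(i) we have $\eps\le C\bar\eps=o(h)$ and
$|\Pi_{y_i^0}G(x_i^0)|\le C\vartheta$. Theorem \ref{thm:sampling}, applied to
the points $(x_i^0,y_i^0)$, gives
\begin{equation}\label{eq:residual}
|\Pi_{y'}G(x')|\le C\eps(x)\qquad
\text{for }(x',y')\in\Gamma_F\text{ with }d_\cM(x,x')\le4h.
\end{equation}
So $f(x)$ is almost a critical point of $\langle G(x),\cdot\rangle$. We have to
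show that it is close to the maximizer.

\emph{Step 1: The size of the eigenvalues.} Let $(x,y)\in\Gamma_F$ with
$\gamma=\gamma_F(x)>0$, and let $\eps'$ bound $|\Pi_{y'}G(x')|$ for all
$(x',y')\in\Gamma_F$ with $d_\cM(x,x')\le2h$. We claim that there is a constant
$C_1$ such that
\begin{equation}\label{eq:modulus}
\min\{\gamma,h\}\ge C_1\eps'\quad\Longrightarrow\quad|\lambda|\ge c\gamma
\ \text{ for all eigenvalues $\lambda$ of }S_y(G(x)).
\end{equation}
Let $\eta$ be a unit eigenvector, so that $[\hat\eta,u]=\lambda\eta$ for
$u=G(x)-\Pi_yG(x)$. Let $0<\theta\le1$ and $r=\theta\min\{\gamma,h\}$. For a
unit vector $\xi$, put $x'=x+r\xi$ and choose $y'\in\cP(F(x'))$. Then
$|y'-y|\le Cr/\gamma\le C\theta$ by Lemma \ref{lem:gap}(iii). Since
$[\hat\eta,y']\in T_{y'}$, we have
$|\langle G(x'),[\hat\eta,y']\rangle|\le C\eps'$. We split
$G(x')=u+\Pi_yG(x)+(G(x')-G(x))$. Using $\eta\perp y$, the three contributions
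are
\begin{align*}
\langle u,[\hat\eta,y']\rangle
 &=-\lambda\langle\eta,y'-y\rangle=O(|\lambda|r/\gamma),\\
\langle\Pi_yG(x),[\hat\eta,y']\rangle&=O(\eps'),\\
\langle G(x')-G(x),[\hat\eta,y']\rangle
 &=r\langle DG(x)\xi,\eta\rangle+O(\theta r)+o(r).
\end{align*}
We divide by $r$ and maximize over $\xi$. As $\gamma$ is bounded, Proposition
\ref{prop:stable}(ii) leads to
\[
c\le|DG(x)^\T\eta|+|\lambda|
\le C\Big(\frac{|\lambda|}{\gamma}+\frac1{\theta C_1}+\theta\Big)+o(1).
\]
Choosing first $\theta$ small, then $C_1$ large and $h_0$ small proves
\eqref{eq:modulus}.

\emph{Step 2: Their sign.} We claim that there is a constant $C_2$ such that,
for $p=(x,y)\in\Gamma_F$,
\begin{equation}\label{eq:positive}
\gamma_F(x)>C_2\eps(x)\quad\Longrightarrow\quad
S_y(G(x))\succeq c\gamma_F(x)I.
\end{equation}
Follow the curve $p(t)$ from Lemma \ref{lem:curve} for $0\le t\le h^{1/4}$,
and then the path from Proposition \ref{prop:stable}(iii). For $t\le h$ we have
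$d_\cM(x,x(t))\le2h$ and $\gamma_F(x(t))\ge\gamma_F(x)/2$. By
\eqref{eq:residual}, the hypothesis of \eqref{eq:modulus} holds at these points
with $\eps'=C\eps(x)$ if $C_2$ is large. On the rest of the path we have
$\gamma_F\ge ch$, and it holds with $\eps'=C\bar\eps=o(h)$. So no eigenvalue
vanishes along the path. All eigenvalues are positive at its end, and hence
also at $p$. Now \eqref{eq:modulus} gives \eqref{eq:positive}.

\emph{Step 3: The error of the map.} Let $\gamma_F(x)>C_2\eps(x)$ and $y=f(x)$.
By \eqref{eq:positive} and Lemma \ref{lem:gap}(i), the matrix
$u=G(x)-\Pi_yG(x)$ has the closest point $y$, and $\gamma(u)\ge c\gamma_F(x)$.
Since $|G(x)-u|\le C\eps(x)$, parts (iii) and (iv) of that lemma show
\begin{equation}\label{eq:pointwise}
\gamma_F(x)|f(x)-g(x)|\le C\eps(x),\qquad
\gamma_G(x)\ge c\gamma_F(x)-C\eps(x).
\end{equation}
Both inequalities are trivial if $\gamma_F(x)\le C_2\eps(x)$, so they hold on
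all of $\cM$. Recall that $\gamma_F\ge c\delta_F$. The first inequality and
Lemma \ref{lem:local} prove the first statement. The second shows
$\delta_F\le C\bar\eps$ on $Z_G$. In particular, $Z_G$ is empty if $Z_F$ is.

\emph{Step 4: No defect is lost.} Let $p=(x,y)\in\Gamma_F$ with $x\in Z_F$, and
let $\eta$ be a unit vector in the kernel of $S_y(F(x))$. By \eqref{eq:fiber}
and \eqref{eq:residual}, the function
$\beta(t)=\frac{d}{dt}\langle G(x),R_{t\eta}y\rangle$ is bounded by
$C\bar\eps$ on $\R$. It is a trigonometric sum with bounded frequencies, so
Bernstein's inequality gives $|\beta'(0)|\le C\bar\eps$. As
$\beta'(0)=-\langle[\hat\eta,G(x)],\eta\rangle$, it follows that
\begin{equation}\label{eq:flat}
|\langle S_y(G(x))\eta,\eta\rangle|\le C\bar\eps.
\end{equation}
Along the curve from Lemma \ref{lem:curve} we have
\[
\Theta_G(w(t))=G(x)+tv+o(t),\qquad v:=D\Theta_G(0)\tau.
\]
At $t=h$, both \eqref{eq:residual} and \eqref{eq:positive} apply. Together with
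\eqref{eq:flat} and $\bar\eps=o(h)$, they give $\Pi_yv=o(1)$ and
$\langle S_y(v)\eta,\eta\rangle\ge c$.

Let $t_1=C_3\bar\eps$ with a large constant $C_3$, on which $h_0$ will depend,
but $c$ and $C$ will not. For $|t|\le t_1$ we obtain
$|s_G(w(t))|\le C\bar\eps+o(t_1)\le2C\bar\eps$. By Proposition
\ref{prop:stable}(ii), Lemma \ref{lem:correct} applies to $s_G$. It gives a
continuous curve $w(t)^*$ of zeros of $s_G$ with
$|w(t)^*-w(t)|\le C\bar\eps$. Let $\lambda(t)$ be the smallest eigenvalue of
$S_y(\Theta_G(w(t)^*))$. Using \eqref{eq:positive} at $p(t_1)$, and testing
with $\eta$ at $-t_1$, we find
\[
\lambda(t_1)\ge ct_1-C\bar\eps>0,\qquad
\lambda(-t_1)\le-ct_1+C\bar\eps<0
\]
if $C_3$ is large. Hence $\lambda(t)=0$ for some $|t|\le t_1$. By Lemma
\ref{lem:gap}, the first component of $p+w(t)^*$ belongs to $Z_G$, and its
distance to $x$ is at most a constant times $\bar\eps$.
\end{proof}

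The weight $\delta_F$ cannot be omitted for $q=\infty$, since the slightest
displacement of a vortex changes the map by an amount of order one. For $q=1$,
it can be removed at little cost. Suppose that the set $\{\delta_F<r\}$ has
measure $O(r^2)$, as is the case if $Z_F$ is a compact submanifold of
codimension at least two. Splitting $\cM$ at $\delta_F=h^\sigma$ and using the
Cauchy--Schwarz inequality, we obtain for exact data
\[
\|f-g\|_{L_1}\le Ch^{2\sigma}
+\|\delta_F(f-g)\|_{L_2}\|\delta_F^{-1}\|_{L_2(\{\delta_F\ge h^\sigma\})}
\le Ch^\sigma|\log h|^{1/2}.
\]
Some regularity condition is indispensable. For $\cN=S^1$, a field of the form
$F=(\phi,0)$ produces a jump across the zero set of $\phi$. The data only show
the sign of $\phi$ at the sites, and so do not determine where between them
the jump lies.

\subsection{Lower bounds}

For quasi-uniform sites, $h$ is comparable to $N^{-1/m}$. The following
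application of the usual bump function argument thus shows that, for exact
data, both orders in Theorem \ref{thm:main} are optimal. The two fields in it
agree on $X$, so this remains true for methods that observe $F(x_i)$.

\begin{theorem}\label{thm:lower}
Let $\mathcal B\subseteq\cF(\nu,b)$ be a ball in $H^\sigma(\cM,E)$ whose center
$F_0$ has a non-empty defect set, and let $1\le q\le\infty$. There is a $c>0$,
depending on $\mathcal B$, such that for every set $X$ of $N$ points each of
the inequalities
\[
\|\min\{\delta_F,\delta_{F'}\}(\cP\circ F-\cP\circ F')\|_{L_q}
\ge cN^{-\sigma/m+(1/2-1/q)_+},\qquad
d_H(Z_F,Z_{F'})\ge cN^{-\sigma/m+1/2}
\]
holds for some pair $F,F'\in\mathcal B$ with $F=F'$ on $X$.
\end{theorem}
\begin{proof}
Any fixed ball in $\cM$ contains $N$ disjoint balls $B(z_j,r)$ with
$r=cN^{-1/m}$ that miss $X$. Let $\phi_j$ be a rescaled smooth bump function
supported in $B(z_j,r)$ with $\phi_j(z_j)=1$. The functions
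$r^{\sigma-m/2}\phi_1$ and $r^\sigma\sum_j\phi_j$ are bounded in $H^\sigma$, by
scaling for integer orders and by interpolation otherwise. Below, $a>0$ is a
sufficiently small constant.

For the first inequality, let $F=F_0$ and $f=\cP\circ F$. Choose the fixed ball
and a vector $v\in E$ such that $\gamma_F\ge c$ and $|\Pi_fv|\ge c$ on this
ball. Let $F'=F+a\phi v$, where $\phi$ is the first of the two functions above
if $q\ge2$ and the second otherwise. On the fixed ball, $\delta_F$ and
$\delta_{F'}$ are bounded below, and with $f'=\cP\circ F'$ we have
\[
ca|\phi|\le|\Pi_fF'|=|(\Pi_f-\Pi_{f'})F'|\le C|f-f'|.
\]
Taking $L_q$-norms proves the claim.

For the second, choose a small fixed ball about a point $x_0\in Z_{F_0}$ and
let $F=F_0+F_0(x_0)-F_0(z_1)$, so that $z_1\in Z_F$. With $y\in\cP(F(z_1))$, put
$F'=F+ar^{\sigma-m/2}\phi_1y$. Both fields lie in $\mathcal B$, and
$\gamma_{F'}(z_1)=ar^{\sigma-m/2}$. By Lemma \ref{lem:curve},
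$\dist(z_1,Z_{F'})\ge cr^{\sigma-m/2}$.
\end{proof}

Finally, we show that the projected interpolant of \cite{FW} does not attain
this accuracy, however smooth the kernel is.

\begin{proposition}\label{prop:old}
Let $F\in C^\infty(\cM,E)$ be regular with a finite defect set, let $X$ be
quasi-uniform with $h$ sufficiently small, and let $U$ be the norm-minimal
field with $U(x_i)=y_i$ for exact data $y_i$. Then $\dist(Z_U,X)\ge ch$, where
$c$ also depends on $F$ and on the constant of quasi-uniformity. In particular,
$d_H(Z_F,Z_U)\ge ch/2$ whenever a defect of $F$ lies within distance $ch/2$ of
a site.
\end{proposition}
\begin{proof}
Lemmas \ref{lem:holo} and \ref{lem:curve} and Cauchy's estimates give
$|D^j(\cP\circ F)|\le C_j\delta_F^{-j}$. We cut off $\cP\circ F$ smoothly within
distance $2h$ of $Z_F$ and restore the boundedly many affected data by bump
functions of width comparable to $h$. The resulting interpolant $U_0$
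satisfies $|D^jU_0|\le C_j(h+\delta_F)^{-j}$, and hence
$\|U_0\|_{H^j}\le C_jh^{m/2-j}$ for integers $j>m/2$. Since
$\lfloor\sigma\rfloor>m/2$, interpolation gives
$\|U\|_{H^\sigma}\le\|U_0\|_{H^\sigma}\le Ch^{m/2-\sigma}$. The sampling
inequality in \cite[Section 3.2]{FW} now yields
\[
\|DU\|_{L_\infty}\le
C\big(h^{\sigma-1-m/2}\|U\|_{H^\sigma}+h^{-1}\max_i|y_i|\big)\le C/h.
\]
As $\dist(y_i,\Sigma)\ge c$, the field $U$ avoids $\Sigma$ on $B(x_i,ch)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}

We close by specializing the method and its assumptions to the targets of
\cite{FW}, ignoring the scaling that makes $|y_0|=1$. We have not carried out
numerical experiments.

\subsection{Spheres and Stiefel manifolds}

For $1\le r\le n$ and $n\ge2$, we identify $A\in\R^{n\times r}$ with the
symmetric matrix
$\left(\begin{smallmatrix}0&A\\A^\T&0\end{smallmatrix}\right)$. These matrices
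form a space $E$ as in Definition \ref{def:flag}, on which the group
${\rm SO}(n)\times{\rm SO}(r)$ acts. The orbit of the first $r$ columns of the
identity is the Stiefel manifold $\St(n,r)$ if $r<n$, and ${\rm SO}(n)$ if
$r=n$. For $r<n$, the closest point $\cP(A)$ is the polar factor of $A$, and
$Z_F$ is the set where $F$ loses rank.

For $r=1$ we obtain the sphere $S^{n-1}$, with $\cP(u)=u/|u|$,
$\Sigma=\{0\}$ and $S_y(u)=\langle u,y\rangle I$. A field is transversal if and
only if $0$ is a regular value. For exact data, Definition \ref{def:method}
says that $G$ is the kernel interpolant of the rescaled data $a_iy_i$, where
$a\in\R^N$ minimizes
\[
\sum_{i,j=1}^Na_ia_j\langle y_i,y_j\rangle\big(\Psi(X,X)^{-1}\big)_{ij}
\qquad\text{subject to } a_i\ge\|W_i\|\text{ for resolved }i.
\]
The method of \cite{FW} corresponds to $a_i=1$. Solving this quadratic program
locates the zeros of a transversal field, such as vortices on a surface or
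vortex lines in three dimensions, to within $O(h^{\sigma-m/2})$ from its
directions alone.

\subsection{Eigenspaces and wave polarizations}

For $E=\sym(k)$, the orbit of an orthogonal projection of rank $r$, $0<r<k$, is
the Grassmannian of $r$-planes in $\R^k$. If $u$ has the eigenvalues
$\lambda_1\ge\dots\ge\lambda_k$, then $\cP(u)$ is the spectral projection for
the $r$ largest of them, and $\gamma(u)$ is a multiple of
$\lambda_r-\lambda_{r+1}$. For $k=3$ and $r=1$ this is the embedding
$v\mapsto vv^\T$ of $\R P^2$ used in \cite{FW,HL}. In this case, $V(u)$
consists of the trace-free symmetric operators on the top eigenspace of $u$. A
field on a surface is therefore transversal if and only if its largest
eigenvalue is never triple and, wherever it is double, the trace-free part of
the compression of $DF$ to the eigenspace has rank two. This is the usual
definition of a non-degenerate conical point.

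The polarizations of elastic waves traveling in the direction $x\in S^2$ are
the eigenvectors of the Christoffel matrix $A(x)\in\sym(3)$, which is quadratic
in $x$. Suppose that its largest eigenvalue is simple everywhere, with spectral
projection $\pi(x)$. The two shear polarizations are then given by
$\cP\circ F$ for the smooth fields $F=-A$ and $F=A-a\pi$, where $a$ is a large
constant. If $\pi(x)x\ne0$ for all $x$, the planes $\ker\pi(x)$ form a bundle
isomorphic to $TS^2$. This bundle has no continuous line field, so defects must
occur, and estimates for continuous maps cannot apply. If all acoustic axes are
non-degenerate conical points, then Theorem \ref{thm:main} applies for every
$\sigma>2$. Exact samples of one shear polarization then determine the acoustic
axes to within $O(h^{\sigma-1})$, without any knowledge of the wave velocities.

Degenerate defects, such as tangential contacts of eigenvalues forced by
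crystal symmetry, are not covered by our results. Neither are targets that are
not flag manifolds, among them most quotients of ${\rm SO}(3)$ by finite
groups.

\end{document}
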